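\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Mod}{\mathcal{M}}
\newcommand{\en}[1]{|#1|_{\mathcal{E}}}
\newcommand{\hn}[1]{\|#1\|_{\mathbb{H}}}
\newcommand{\independent}{\perp\mkern-9.5mu\perp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf\Large Partial Identification of Causal Effects Using Many Invalid Proxies:\\ A Fourth-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal causal inference corrects for an unmeasured confounder by means of proxies that obey exclusion restrictions and, usually, a completeness condition. When the proxies are of a single type or are invalid, non-negative bridge functions still yield bounds on the causal effect, but the known bounds do not narrow as comparable proxies are added. We determine how much $K$ proxies can reveal in this situation. We take the proxies to be independent given the confounder, whose dimension and distribution are unrestricted. We assume no completeness, and every proxy may violate both exclusion restrictions. Adjusting for all the proxies can then leave a bias that does not decrease with $K$. We give explicit bounds of width $O(K^{-1/4})$ that are valid if either outcome or treatment bridge functions exist, and that narrow to $O(K^{-1/2})$ if both do. Both exponents are optimal. With outcome bridge functions and a latent propensity score of at least $\eta$, the worst-case width of the sharp identified set is of order $\min\{1,(\log^3(1/\eta)/K)^{1/4}\}$. The power $3$ becomes $2$ for valid outcome proxies, and for those we also find the exact asymptotic constant. A one-pass estimator attains the minimax rate $K^{-1/4}+n^{-1/2}$ from $n$ observations. The bounds extend to mediation analysis and the front-door model with a hidden mediator.
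\end{abstract}

\section{Introduction}

Observational studies rarely record the common causes of treatment and outcome directly. They often record many imperfect indicators of them, such as test items, diagnosis codes or repeated measurements. Proximal causal inference \citep{miao2018,cui2024} turns such proxies into identification. It asks for an outcome confounding proxy, unrelated to the treatment given the confounders, and a treatment confounding proxy, unrelated to the outcome given the confounders and the treatment. It also asks for completeness, which can be traded for the existence of two bridge functions if both proxies are valid \citep{kallus2021}.

\citet{ghassami2023} asked what survives when only one type of proxy is available, or when the proxies are conditionally independent but invalid. They showed that non-negative bridge functions then give bounds on the causal effect without completeness. For several proxies of one type, they suggest intersecting the single-proxy bounds. With exchangeable proxies this returns the bound for one proxy, and applying their formulas to the whole vector of proxies can only widen it. This leaves open whether the remaining uncertainty is inherent, or whether a large number of proxies can make up for their lack of validity.

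Later work on invalid proxies requires some of them to be valid. \citet{yu2025} assume a valid outcome proxy, a known minimum number of valid treatment proxies and a strengthened completeness condition; see also \citet{rakshit2025}. Other results with multiple proxies rely on a finite latent variable \citep{adams2024,saha2026} or on linear or low-rank structure \citep{agarwal2021,lal2026}. The idea that many conditionally independent measurements can stand in for a confounder underlies the deconfounder of \citet{wang2019} and its analysis by \citet{adams2024}. Closest to our estimators are the balancing weights of \citet{arkhangelsky2023}. They assume exchangeability given the confounder \emph{and} the proxies, and that the corresponding outcome regression is nearly a function of the proxies. Adjustment for all the proxies is then asymptotically unbiased. This fails in our model, where every proxy may be a collider.

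In this paper, we show that the number of proxies does compensate for their invalidity, and we find the exact rate at which it does so. Section \ref{sec:bounds} gives explicit, doubly robust bounds of width $O(K^{-1/4})$. Section \ref{sec:sharp} contains the main results, which give the worst-case width of the \emph{sharp} identified set, its dependence on overlap, and an exact constant. The exponent is $1/4$ even though $K$ proxies can measure the confounder with error $K^{-1/2}$. Section \ref{sec:med} treats hidden mediators, and Section \ref{sec:est} gives minimax estimators and confidence intervals. Proofs are in the Appendix.

\section{Partial Identification Using Many Invalid Proxies}
\label{sec:bounds}

We observe a binary treatment $A$, an outcome $Y\in[0,1]$, covariates $X$ and proxies $W=(W_1,\dots,W_K)$ of an unobserved confounder $U$. The variables $U$, $X$ and $W_j$ take values in arbitrary standard Borel spaces. Fix $a\in\{0,1\}$ and let $D=I(A=a)$. Our target is
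\[
\theta=\E[Y^{(a)}].
\]
Bounds on $\theta$ give bounds on the average treatment effect, and on the effect on the treated, which equals $(\E[Y]-\E[Y^{(0)}])/p(A=1)$. We write $\|\cdot\|$ for the $L_2$ norm and
\[
\pi_a=p(A=a\mid U,X),\qquad \E_a[\,\cdot\,]=\E[\,\cdot\mid A=a,U,X],\qquad m=\E_a[Y].
\]

\begin{assumption}
\label{ass:usual}
(i) $Y^{(a)}\independent A\mid\{U,X\}$. (ii) $\pi_a\ge\eta$ for a constant $\eta>0$. (iii) $Y=Y^{(a)}$ when $A=a$.
\end{assumption}

\begin{assumption}
\label{ass:indep}
$W_1,\dots,W_K$ are mutually independent given $\{U,X\}$.
\end{assumption}

Assumption \ref{ass:usual} gives $\theta=\E[m]$. Neither assumption limits the dependence of any proxy on $A$ or on $Y$ given the confounders. A proxy may cause the treatment, cause the outcome, or share separate hidden causes with both, and the analyst need not know which. Figure \ref{fig:dag} shows the three cases.

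\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,hid/.style={draw,circle,inner sep=1.5pt,fill=lightgray}]
\node[hid] (u) at (0,3.1) {$U$};
\node (w1) at (-1.9,1.9) {$W_1$};
\node (w2) at (0,1.9) {$W_2$};
\node (w3) at (1.9,1.9) {$W_3$};
\node[hid] (n1) at (-1,0.9) {$N_1$};
\node[hid] (n2) at (1,0.9) {$N_2$};
\node (a) at (-3,0) {$A$};
\node (y) at (3,0) {$Y$};
\foreach \s/\t in {u/w1,u/w2,u/w3,w1/a,w3/y,n1/w2,n2/w2,n1/a,n2/y,a/y} \draw[->] (\s) -- (\t);
\draw[->] (u) to[bend right=50] (a);
\draw[->] (u) to[bend left=50] (y);
\end{tikzpicture}
\caption{A graph compatible with Assumptions \ref{ass:usual} and \ref{ass:indep}, with $X$ omitted. The proxy $W_2$ violates both exclusion restrictions. All the proxies may be of this kind.}
\label{fig:dag}
\end{figure}

For square-integrable functions $f,g$ of $(W,X)$, define
\[
\En(f,g)=\sum_{j=1}^K\E\big[\Cov(f,g\mid W_{-j},X)\big],\qquad \en{f}=\En(f,f)^{1/2},
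\]
where $W_{-j}$ omits $W_j$. This is the Dirichlet form of the Gibbs sampler on the proxies, and it depends only on the observed law. Yet by the Efron--Stein inequality \citep{efron1981}, it bounds the distance from $f$ to a function of the hidden confounder:
\begin{equation}
\label{eq:ES}
\big\|f-\E[f\mid U,X]\big\|\le\en{f}.
\end{equation}
A statistic with small $\en{f}$ is therefore a nearly valid proxy of either type. Inequality \eqref{eq:ES} is a nonparametric relative of the bound of \citet{guttman1953} on unique variances in factor analysis.

For relevance, we require one of the next two conditions, with given $0<\varepsilon\le1/2$ and $0\le\delta\le1$.

\begin{assumption}
\label{ass:h}
Some square-integrable $h(W,X)$ satisfies $\en{h}\le\varepsilon$ and $\|\E_a[h]-m\|\le\delta$.
\end{assumption}

\begin{assumption}
\label{ass:q}
Some square-integrable $q(W,X)$ satisfies $\en{q}\le\varepsilon$ and $\|\pi_a\E_a[q]-1\|\le\delta$.
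\end{assumption}

The functions $h$ and $q$ need not be unique or identified. The bounds use instead a penalized inverse probability weight and a penalized outcome regression,
\[
f^*=\argmin_f\Big\{\E[Df^2-2f]+\frac{\en{f}^2}{\varepsilon}\Big\},\qquad
g^*=\argmin_g\Big\{\E[D(Y-g)^2]+\frac{\en{g}^2}{\varepsilon}\Big\},
\]
where $f$ and $g$ range over $L_2(W,X)$.

\begin{theorem}
\label{thm:bounds}
Under Assumptions \ref{ass:usual} and \ref{ass:indep}, $f^*$ and $g^*$ exist, are unique, and satisfy $\psi:=\E[DYf^*]=\E[g^*]$. Moreover:
\begin{itemize}
\item[(a)] Under Assumption \ref{ass:h}, $|\theta-\psi|\le r_h:=2\en{f^*}+\varepsilon/\sqrt\eta+\delta\|1-Df^*\|$.
\item[(b)] Under Assumption \ref{ass:q}, $|\theta-\psi|\le r_q:=3\en{g^*}/\sqrt\eta+\varepsilon/2+\delta$.
\item[(c)] We always have $\max\{r_h,r_q\}\le(4\sqrt\varepsilon+3\delta)/\sqrt\eta$. If Assumptions \ref{ass:h} and \ref{ass:q} both hold with $\delta=0$, then $\max\{r_h,r_q\}\le10\varepsilon/\sqrt\eta$.
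\end{itemize}
\end{theorem}

We now specialize to non-negative bridge functions. Fix $B\ge1$. We say that $W_j$ has an \emph{outcome bridge} if $\E_a[h_j(W_j,X)]=m$ for some $h_j$ with values in $[0,B]$. It has a \emph{treatment bridge} if $\E_a[q_j(W_j,X)]=1/\pi_a$ for some $q_j$ with values in $[1,B]$. Apart from the bound $B$ and an affine change of $q_j$, these are Assumptions 2 and 5 of \citet{ghassami2023}. For categorical proxies, non-negativity itself supplies $B$. Indeed, $\E[Dh_j\mid X]\le1$ and $\E[Dq_j\mid X]=1$, so one may take $B=\sup_{j,w,x}1/p(W_j=w,A=a\mid x)$ when this is finite.

\begin{corollary}
\label{cor:bridges}
Let Assumptions \ref{ass:usual} and \ref{ass:indep} hold with $K\ge B^2$, and take $\varepsilon=B/(2\sqrt K)$ and $\delta=0$. If every proxy has an outcome bridge, or every proxy has a treatment bridge, then
\[
|\theta-\psi|\le\max\{r_h,r_q\}\le3\sqrt{B/\eta}\;K^{-1/4}.
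\]
If every proxy has both, then $\max\{r_h,r_q\}\le5B/\sqrt{\eta K}$.
\end{corollary}

\begin{remark}
Theorem \ref{thm:bounds} needs much less than a bridge for every proxy. If an unknown set of $s\ge B^2$ proxies has outcome bridges, averaging these gives $\varepsilon=B/(2\sqrt s)$, whatever $K$ is. Nor must any exact bridge exist. For binary proxies with $p(W_j=1\mid U)=U$ and an $L$-Lipschitz $m(U)$, the function $h=m(K^{-1}\sum_jW_j)$ gives $\varepsilon=L/(2\sqrt K)$ and $\delta=\varepsilon/\sqrt\eta$. The width is again $O(K^{-1/4})$.
\end{remark}

\begin{remark}
\label{rem:collider}
Without the penalty, $\psi$ is the g-formula adjusted for $(W,X)$, which is subject to collider bias \citep{greenland2003,ding2015}. Let $U$ be constant and $N_1,N_2$ be independent fair coins. Let $p(A=a\mid N_1,N_2)=1/4+N_1/2$, $Y=N_2$ and $W_1=N_1N_2$, and let the other proxies be independent noise. All our assumptions hold with $h=1/2$ and $q=2$, and $\theta=1/2$. The adjusted value is $2/5$ for every $K$.

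The same observed law arises if $W_1$ is a direct common cause of $A$ and $Y$, and then $2/5$ is correct. No method can be consistent under both readings. Assumption \ref{ass:usual} accordingly asks that observed common causes be placed in $X$.
\end{remark}

\section{Worst-Case Width of the Sharp Bounds}
\label{sec:sharp}

The bounds of Theorem \ref{thm:bounds} need not be sharp at a given law, so we next study the sharp bounds themselves. For a class $\Mod$ of full-data laws, let
\[
\Delta(\Mod)=\sup\big\{|\theta(P)-\theta(P')|:\ P,P'\in\Mod\text{ induce the same law of }(X,W,A,Y)\big\}.
\]
This is the largest width of a sharp identified set in $\Mod$. Let $\Mod_h$ be the class of laws that satisfy Assumptions \ref{ass:usual} and \ref{ass:indep} and in which all $K$ proxies have outcome bridges. Define $\Mod_q$ likewise with treatment bridges. The subclasses with valid proxies of a single type are
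\[
\Mod_h^{\rm v}=\{P\in\Mod_h:W\independent A\mid U,X\},\qquad
\Mod_q^{\rm v}=\{P\in\Mod_q:W\independent Y\mid A,U,X\}.
\]

\begin{theorem}
\label{thm:rates}
Let $K\ge1$, $\eta\le1/3$ and $\ell=\log(1/\eta)$. Let $B\ge1$ in (a) and (b), and $B\ge3$ in (c) and (d). Up to factors that depend only on $B$,
\begin{itemize}
\item[(a)] $\Delta(\Mod_h)\asymp\min\{1,(\ell^3/K)^{1/4}\}$;
\item[(b)] $\Delta(\Mod_h^{\rm v})\asymp\min\{1,(\ell^2/K)^{1/4}\}$;
\item[(c)] $\Delta(\Mod_q)\asymp\Delta(\Mod_q^{\rm v})\asymp K^{-1/4}$;
\item[(d)] $\Delta(\Mod_h\cap\Mod_q)\asymp K^{-1/2}$.
\end{itemize}
The lower bounds hold already with no covariates, a finite $U$, and binary proxies that are identically distributed given $U$.
\end{theorem}

When the proxies are valid outcome proxies and the bridges take values in the range of the outcome, the constant can also be found.

\begin{theorem}
\label{thm:constant}
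Fix $\eta\in(0,1)$ and $B=1$. Let $Z$ be standard normal and let $c_\eta$ solve $\E(Z-c)_+=\eta\,\E(c-Z)_+$. Then
\[
\lim_{K\to\infty}K^{1/4}\,\Delta(\Mod_h^{\rm v})=(2/\pi)^{1/4}\,c_\eta .
\]
\end{theorem}

The number $c_\eta$ is a Gaussian expectile. The limit is about $0.39$ for $\eta=1/3$ and $0.81$ for $\eta=1/10$.

\begin{remark}
Here is a heuristic for the exponent. The proxies locate a scalar $U$ to within $K^{-1/2}$. An outcome that responds to the sign of this error can shift outcome mass by that distance along the $U$ axis without changing the observed law. If $U$ has standard deviation $\sigma$, reversing a unit slope of $m(U)$ takes a shift of order $\sigma^2$. The direction of confounding is thus hidden when $\sigma^2\lesssim K^{-1/2}$, and reversing it moves $\theta$ by order $\sigma$.
\end{remark}

\begin{remark}
At fixed overlap, one exclusion restriction is worth only a constant factor, while a second family of bridges doubles the exponent. The restriction matters under weak overlap. The sharp bounds shrink uniformly to a point if and only if $\log(1/\eta)=o(K^{1/2})$ in $\Mod_h^{\rm v}$, and if and only if $\log(1/\eta)=o(K^{1/3})$ in $\Mod_h$.
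\end{remark}

\begin{remark}
Suppose that an unknown set of at most $s<K/2$ proxies is exempt from every requirement. These may be dependent, irrelevant, or even consequences of $Y$. The upper bounds of Theorem \ref{thm:rates} then hold with $K-2s$ in place of $K$, because any two candidate laws share $K-2s$ non-exempt proxies and we may discard the rest.
\end{remark}

\section{Partial Identification with a Hidden Mediator}
\label{sec:med}

Now let the proxies measure an unobserved mediator $M$, and let $m_a=\E[Y\mid A=a,M,X]$. The mediation formula for $\E[Y^{(1,M^{(0)})}]$ and the front-door formula for $\E[Y^{(a)}]$, both considered in \citet[Section 4]{ghassami2023}, can be written as
\[
\E\Big[\frac{m_1-AY}{p(A=0\mid X)}\Big]
\qquad\text{and}\qquad
\E[I(A=a)Y]+\E\Big[\frac{p(1-a\mid X)}{p(a\mid X)}\big\{m_{1-a}-I(A=1-a)Y\big\}\Big].
\]
Only $m_0$ and $m_1$ are unobserved. Let $g_a^*$ denote $g^*$ at treatment level $a$, with $\varepsilon=B/(2\sqrt K)$.

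\begin{corollary}
\label{cor:med}
Suppose that $K\ge B^2$ and $\eta\le p(A=1\mid M,X)\le1-\eta$. With $M$ in place of $U$, suppose that Assumption \ref{ass:indep} holds and every proxy has an outcome bridge at both treatment levels. Then replacing $m_0,m_1$ by $g_0^*,g_1^*$ changes each formula by at most $3\sqrt B\,\eta^{-3/2}K^{-1/4}$.
\end{corollary}

Without covariates, each formula is an affine function of $\E[m_0]$ or $\E[m_1]$. The laws constructed for Theorem \ref{thm:rates}(b) have overlap in both arms, so the exponent $1/4$ is optimal for these two functionals as well.

\section{Estimation and Inference}
\label{sec:est}

A nonparametric estimate of $\psi$ would suffer from the dimension of $W$. The bridges in Corollary \ref{cor:bridges} average to an additive function, however, which removes this difficulty. Let $b_j(w,x)$ be a feature vector of norm at most one in a separable Hilbert space, and let
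\[
b=K^{-1/2}\big(b_1(W_1,X),\dots,b_K(W_K,X)\big),
\]
an element of the direct sum $\mathbb H$. We assume that a bridge has the form $\langle\beta,b\rangle$ with $\hn{\beta}\le R$, where $R\ge1$. If each $(W_j,X)$ takes at most $d$ values and $b_j$ is its indicator vector, this holds in Corollary \ref{cor:bridges} with $R=B\sqrt d$.

Given $n$ independent observations with features $b^{(1)},\dots,b^{(n)}$, set $T=\min\{\sqrt K,n\}/4$ and $v_1=0$. Make one pass of stochastic gradient descent:
\begin{equation}
\label{eq:sgd}
F_i=\langle v_i,b^{(i)}\rangle,\qquad v_{i+1}=v_i+\frac Tn\,(S_i-D_iF_i)\,b^{(i)}.
\end{equation}
Running \eqref{eq:sgd} with $S_i=1$ gives $\widehat\theta_h=n^{-1}\sum_iD_iY_iF_i$. Running it with $S_i=D_iY_i$ gives $\widehat\theta_q=n^{-1}\sum_iF_i$. The total step size $T$ stays bounded as $n\to\infty$ and plays the role of the penalty in Theorem \ref{thm:bounds}.

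\begin{theorem}
\label{thm:est}
Let Assumptions \ref{ass:usual} and \ref{ass:indep} hold, and let $r_n=15R\,\eta^{-1/2}(K^{-1/4}+n^{-1/2})$.
\begin{itemize}
\item[(a)] If $\E_a[\langle\beta,b\rangle]=m$ for some $\hn\beta\le R$, then $\|\widehat\theta_h-\theta\|\le r_n$.
\item[(b)] If $\E_a[\langle\beta,b\rangle]=1/\pi_a$ for some $\hn\beta\le R$, then $\|\widehat\theta_q-\theta\|\le r_n$.
\item[(c)] Take binary proxies with indicator features, $\eta\le1/3$ and $R\ge3$. In each of these two models, the worst-case root mean squared error of any estimator is at least $c(K^{-1/4}+n^{-1/2})$, for a universal $c>0$. So is the worst-case expected length of any uniformly valid $95\%$ confidence interval.
\end{itemize}
\end{theorem}

By Chebyshev's inequality, $\widehat\theta\pm r_n/\sqrt\alpha$ covers $\theta$ with probability at least $1-\alpha$ for every $n$ and $K$. Its length has the optimal order, although the constant is conservative. A sample of order $\sqrt K$ already reaches the worst-case precision of an infinite one.

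\section{Conclusion}

Conditionally independent proxies that carry bridge functions confine a causal effect to an interval of width $O(K^{-1/4})$, with no exclusion restriction, no completeness and no model for the confounder. This order is unimprovable, and it becomes $K^{-1/2}$ when both kinds of bridge exist. Our optimality statements concern the worst case over a model. We have not characterized the sharp bounds at each observed law, nor studied the estimators numerically. Some limit on the dependence among the proxies is necessary, since $K$ copies of one proxy add no information. Theorem \ref{thm:bounds} uses independence only through \eqref{eq:ES}, which suggests a route to weakly dependent proxies.

\newpage
\begin{center}{\LARGE\bf Appendix}\end{center}
\appendix
\section*{Proofs}

Throughout, $\bar f=\E[f\mid U,X]$.

\begin{lemma}
\label{lem:basic}
Under Assumptions \ref{ass:usual} and \ref{ass:indep}, every $f\in L_2(W,X)$ satisfies \eqref{eq:ES} and the following.
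\begin{itemize}
\item[(i)] If $\E[\rho\mid U,X]=0$, then $|\E[\rho f]|\le\|\rho\|\,\|f-\bar f\|$.
\item[(ii)] $|\E[f]-\E[\E_af]|\le\eta^{-1/2}\|f-\bar f\|$ and $|\E[f]|\le\eta^{-1/2}(\|Df\|+\|f-\bar f\|)$.
\item[(iii)] $\|f\|\le\eta^{-1/2}(\|Df\|+2\|f-\bar f\|)$.
\end{itemize}
\end{lemma}

\begin{proof}
The Efron--Stein inequality states that $\Var(f)\le\sum_j\E\Var(f\mid W_{-j})$ for independent $W_j$ \citep[Theorem 3.1]{blm2013}. Applying it given $(U,X)$,
\[
\|f-\bar f\|^2\le\sum_j\E\Var(f\mid W_{-j},U,X)\le\sum_j\E\Var(f\mid W_{-j},X),
\]
which is \eqref{eq:ES}. Part (i) holds because $\E[\rho f]=\E[\rho(f-\bar f)]$. For (ii), note that $\E[\E_af]=\E[Df/\pi_a]$, apply (i) to $\rho=1-D/\pi_a$, and use $\|\rho\|\le\|D/\pi_a\|\le\eta^{-1/2}$. For (iii), use $\sqrt\eta\,\|\bar f\|\le\|D\bar f\|\le\|Df\|+\|f-\bar f\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}]
The symmetric form $\mathcal B(f,v)=\E[Dfv]+\En(f,v)/\varepsilon$ is bounded on $L_2(W,X)$, since $\en f^2\le K\|f\|^2$. It is coercive by \eqref{eq:ES} and Lemma \ref{lem:basic}(iii). The two minimizers therefore exist, are unique, and are characterized by
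\begin{equation}
\label{eq:normal}
\mathcal B(f^*,v)=\E[v],\qquad\mathcal B(g^*,v)=\E[DYv]\qquad\text{for all }v\in L_2(W,X).
\end{equation}
Hence $\E[g^*]=\mathcal B(f^*,g^*)=\E[DYf^*]$.

(a) Let $\zeta=m-\E_ah$ and $\rho_h=D(Y-m)-D(h-\E_ah)$. Then $\E[\rho_h\mid U,X]=0$. Also $\|\rho_h\|\le1/2+\varepsilon\le1$, because $\|D(h-\E_ah)\|\le\|D(h-\bar h)\|$. Since $DY=\rho_h+Dh+D\zeta$, equation \eqref{eq:normal} with $v=h$ gives
\[
\psi-\theta=\E[\rho_hf^*]-\En(f^*,h)/\varepsilon+\E[h-\E_ah]+\E[(Df^*-1)\zeta].
\]
By Lemma \ref{lem:basic} and the Cauchy--Schwarz inequality, the four terms are bounded in absolute value by $\en{f^*}$, $\en{f^*}$, $\varepsilon/\sqrt\eta$ and $\delta\|1-Df^*\|$.

(b) Truncating $g$ to $[0,1]$ increases neither term of its objective, so $0\le g^*\le1$. Now let $\zeta=1-\pi_a\E_aq$ and
\[
\rho_q=Dq-1+\zeta=D(q-\E_aq)+(D/\pi_a-1)(1-\zeta).
\]
Then $\E[\rho_q\mid U,X]=0$. The last two summands are orthogonal, so $\|\rho_q\|^2\le\varepsilon^2+(1+\delta)^2(1/\eta-1)\le(1+\delta)^2/\eta$. Equation \eqref{eq:normal} with $v=q$ gives
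\[
\psi-\theta=-\E[\rho_qg^*]-\En(g^*,q)/\varepsilon+\E[D(Y-m)q]+\E[\zeta(g^*-m)].
\]
These terms are bounded by $2\en{g^*}/\sqrt\eta$, $\en{g^*}$, $\varepsilon/2$ and $\delta$.

(c) By Lemma \ref{lem:basic}(ii),
\[
\mathcal B(f^*,f^*)=\E[f^*]\le\eta^{-1/2}(\|Df^*\|+\en{f^*})\le\{(1+\varepsilon)\mathcal B(f^*,f^*)/\eta\}^{1/2}.
\]
Thus $\|Df^*\|^2\le3/(2\eta)$ and $\en{f^*}^2\le3\varepsilon/(2\eta)$. Comparing $g^*$ with the constant $1/2$ gives $\en{g^*}^2\le\varepsilon/4$. The first claim follows.

Suppose both assumptions hold with $\delta=0$. For $v=f^*-q$,
\[
\en v^2/\varepsilon\le\mathcal B(v,v)=-\E[\rho_qv]-\En(q,v)/\varepsilon\le(\eta^{-1/2}+1)\en v,
\]
so $\en{f^*}\le3\varepsilon/\sqrt\eta$. For $v=g^*-h$ we get $\mathcal B(v,v)=\E[\rho_hv]-\En(h,v)/\varepsilon\le2\en v$, so $\en{g^*}\le3\varepsilon$. The second claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bridges}]
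The average $h=K^{-1}\sum_jh_j$ satisfies $\E_ah=m$ and $\Var(h\mid W_{-j},X)\le B^2/(4K^2)$. Hence $\en h\le B/(2\sqrt K)$. The same bound holds for the average of the $q_j$, and Theorem \ref{thm:bounds} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}, upper bounds]
A treatment bridge forces $\pi_a\ge1/B$, and $\psi$ depends only on the observed law. So (c) and (d) follow from Corollary \ref{cor:bridges}, the case $K<B^2$ being trivial.

For (a) and (b), take two laws with the same observed law. Let $h,h'$ be their averaged outcome bridges, and let $F=h-h'$. We derive a differential inequality for $G(\lambda)=\E[e^{\lambda F}\mid A=a]$, in the manner of \citet{chatterjee2007}. Put $s=B\sqrt{\ell/K}$ in case (a) and $s=B/\sqrt K$ in case (b). It suffices to show that $\theta-\theta'\lesssim\sqrt{s\ell}$ when $s\ell\le1/4$.

Work under the first law, and let $\xi=F-\bar F$. Hoeffding's lemma gives $\E[e^{t\xi}\mid U,X]\le e^{t^2B^2/(2K)}$. We claim that
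\begin{equation}
\label{eq:subexp}
\E_a\,e^{|\xi|/s}\le9 .
\end{equation}
In case (b), conditioning on $A=a$ does not change the law of $W$ given $(U,X)$, so the left side is at most $2e^{1/2}$. In case (a), it multiplies expectations of non-negative variables by at most $e^\ell$, so $\E_ae^{\ell|\xi|/s}\le2e^{3\ell/2}$. As $\ell\ge1$, Jensen's inequality bounds the left side of \eqref{eq:subexp} by $2e^{3/2}<9$. The same argument applies to $h-\bar h$, and hence $|\theta-\E[h]|\le s\log9$.

Let $0\le\lambda\le1/(2s)$. By Jensen's inequality and \eqref{eq:subexp},
\begin{equation}
\label{eq:jensen}
e^{\lambda\bar F}\le e^{\lambda\E_a|\xi|}\,\E_ae^{\lambda F}\le3\,\E_ae^{\lambda F}.
\end{equation}
Using $\E_a[Y-h]=0$, $|Y-h|\le B$ and $x\le e^{x/2}$, we obtain
\[
\big|\E_a[(Y-h)e^{\lambda F}]\big|
=e^{\lambda\bar F}\big|\E_a[(Y-h)(e^{\lambda\xi}-1)]\big|
\le B\lambda e^{\lambda\bar F}\,\E_a\big[|\xi|e^{|\xi|/(2s)}\big]
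\le27Bs\lambda\,\E_ae^{\lambda F}.
\]
Therefore $|\E[(Y-h)e^{\lambda F}\mid A=a]|\le27Bs\lambda G(\lambda)$. This inequality involves only the observed law, and the second law gives it for $h'$. Since $F=(Y-h')-(Y-h)$, we have $G'(\lambda)\le54Bs\lambda G(\lambda)$, and so $\log G(\lambda)\le27Bs\lambda^2$.

By \eqref{eq:jensen}, $\eta\,e^{\lambda\E[F]}\le\E[\pi_ae^{\lambda\bar F}]\le3G(\lambda)$. As $\log3\le\ell$, this gives $\E[F]\le2\ell/\lambda+27Bs\lambda$. The choice $\lambda=\sqrt{\ell/s}$ is admissible and yields $\theta-\theta'\le29B\sqrt{s\ell}+2s\log9\lesssim\sqrt{s\ell}$.
\end{proof}

For the lower bounds, let $P_u$ be the law of $K$ independent Bernoulli$(u)$ variables. For $u'\in[1/4,3/4]$, the Kullback--Leibler divergence of Bernoulli$(u)$ from Bernoulli$(u')$ satisfies $\mathrm{kl}(u,u')\le\frac{16}3(u-u')^2$. By Pinsker's inequality,
\begin{equation}
\label{eq:tv}
\TV(P_u,P_{u'})\le\sqrt{8K/3}\,|u-u'|.
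\end{equation}
The \emph{overlap} of two laws $Q,Q'$ is the law $\min\{Q,Q'\}/\{1-\TV(Q,Q')\}$. The next lemma reduces most of our task to finding a coin that is correlated with the confounder but independent of all the proxies. Couplings of this kind are studied as perfect privacy by \citet{rassouli2021}.

\begin{lemma}
\label{lem:pair}
Let $(J,W)$ have law $p_iQ_i(w)$, with $J$ finite and $W\in\{0,1\}^K$. Let $S$ be a fair coin, independent of $W$, with $\E[S\mid J]=\E[W_j\mid J]=u_J\in(0,1)$ for all $j$. Let $\pi_i\in[\eta,1]$ satisfy $\pi_iQ_i\le P_{u_i}$, and let $\Pi$ be the law with $\Pi_i\propto p_i/\pi_i$. Then two laws in $\Mod_h$ with $p(A=a\mid U=i)=\pi_i$ have the same observed law and
\[
\theta-\theta'=\sum_i\Pi_i(2u_i-1).
\]
If $Q_i=P_{u_i}$ for all $i$, they belong to $\Mod_h^{\rm v}$.
\end{lemma}

\begin{proof}
Let $U\sim\Pi$, let $W\sim P_{u_i}$ given $U=i$, and set $p(A=a\mid U=i,W=w)=\pi_iQ_i(w)/P_{u_i}(w)$. Given $A=a$, the pair $(U,W)$ has the law of $(J,W)$, so we can adjoin $S$. On $\{A=a\}$, set $Y=S$ in the first law and $Y=1-S$ in the second. On $\{A\ne a\}$, set $Y=0$, and draw $Y^{(a)}$ from the same law given $U$ as on $\{A=a\}$. The observed laws agree, because in both $Y$ is a fair coin independent of $W$ given $A=a$. The functions $m$ are $u_U$ and $1-u_U$, with bridges $W_j$ and $1-W_j$.
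\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}, lower bounds]
\emph{The coin.} For $0\le i\le N$, let $p_i=\binom Ni2^{-N}$ and $u_i=1/4+i/(2N)$. Suppose that every coordinate has mean $u_i$ under $Q_i$, and that $\TV(Q_i,Q_{i+1})\le1/2$. Let $\nu_i$ be the overlap of $Q_i$ and $Q_{i+1}$, with $\nu_{-1}=\nu_N=0$. Define
\[
p(S=1\mid J=i,W=w)=\frac12+\frac{i\,\nu_{i-1}(w)-(N-i)\,\nu_i(w)}{4N\,Q_i(w)}.
\]
This lies in $[0,1]$ because $\nu_{i-1},\nu_i\le2Q_i$. Its mean under $Q_i$ is $u_i$. Since $(i+1)p_{i+1}=(N-i)p_i$, the second term sums to zero over $i$ against $p_iQ_i(w)$. So $S$ is a fair coin independent of $W$.

\emph{The tilt.} For $1\le k\le N$, view $J$ as a sum of $N$ fair coins and choose $k$ disjoint blocks of $\lfloor N/k\rfloor$ coins. Let $p'$ be the law of $J$ given that at least half the coins in each block are heads. Then $p'\le2^kp$. A centered block sum $\xi$ has $\E\xi^4\le3(\E\xi^2)^2$, so H\"older's inequality gives $\E[\xi\mid\xi\ge0]\ge\frac12\E|\xi|\ge\sqrt{\lfloor N/k\rfloor/48}$. The mean of $p'$ thus exceeds $N/2$ by at least $\sqrt{kN}/10$.

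Suppose $Q_i\le C_0P_{u_i}$. Take $\Pi=(3p+p')/4$ and $\pi_i=p_i/(2C_0\Pi_i)$. Then
\begin{equation}
\label{eq:tilt}
\frac{2}{C_0(3+2^k)}\le\pi_i\le\frac2{3C_0},\qquad\sum_i\Pi_i(2u_i-1)\ge\frac1{40}\sqrt{\frac kN}.
\end{equation}

\emph{Part (b).} Take $Q_i=P_{u_i}$, $C_0=1$, $N=\lceil2\sqrt K\rceil$ and $k=\min\{N,\lfloor\log_2(1/\eta)\rfloor\}$. The total variation condition holds by \eqref{eq:tv}, and $\pi_i\ge2/(3+1/\eta)\ge\eta$. Lemma \ref{lem:pair} and \eqref{eq:tilt} give the claim.

\emph{Part (d).} Keep these $Q_i$ and $N$, but take $\pi_i=1/(3/2+u_i)\ge1/3$. Then $q_j=3/2+W_j$ is a treatment bridge, and $\theta-\theta'=\Var(u_J)=1/(16N)$.

\emph{Part (a).} If $\ell<8$ or $K<100$, part (b) suffices. Otherwise, we let selection into treatment inflate the measurement error. Put
\[
k_0=\lfloor\min\{\ell/8,K/100\}\rfloor,\qquad r=\sqrt{k_0K},\qquad N=\lceil K/r\rceil,
\]
so that $10\le r\le K/10$. Under $Q_i$, let the number of ones be $\lfloor Ku_i+r\xi+\xi'\rfloor$, with $\xi$ uniform on $[-1,1]$ and $\xi'$ independently uniform on $[0,1]$. Place the ones uniformly at random. Each coordinate has mean $u_i$, and $\TV(Q_i,Q_{i+1})\le K/(4Nr)\le1/2$.

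Every possible count $t$ has probability at most $1/(2r)$, and satisfies $|t-Ku_i|\le1.1r$ and $0<t<K$. The standard lower bound on binomial coefficients \citep[Lemma 4.7.1]{ash1965} gives
\[
\binom Kt u_i^t(1-u_i)^{K-t}\ge(2K)^{-1/2}e^{-K\,\mathrm{kl}(t/K,u_i)}\ge(2K)^{-1/2}e^{-7k_0}.
\]
We may therefore take $C_0=e^{7k_0}$. With $k=\min\{k_0,N\}$, \eqref{eq:tilt} gives $\pi_i\ge e^{-8k_0}\ge\eta$ and a gap of order at least $\min\{1,(k_0^3/K)^{1/4}\}$. This has the claimed order for either value of the minimum defining $k_0$.

\emph{Part (c).} Deleting proxies preserves $\Mod_q^{\rm v}$, so we may assume that $K$ is large. Let $L=\lfloor K^{1/4}\rfloor$ and $\gamma=1/(8\sqrt K)$. For half-integers $|z|\le L+\frac12$, let $P^z=P_{1/2+\gamma z}$. For integers $|i|\le L$, let $\nu_i$ be the overlap of $P^{i-1/2}$ and $P^{i+1/2}$. By \eqref{eq:tv}, $\nu_i\le\frac43P^{i\pm1/2}$.

The law $\nu_i$ is exchangeable. Write $1/2+x_i$ for its coordinate mean. Then $x_{-i}=-x_i$, and comparing the mean of $K^{-1}\sum_jW_j$ under $\nu_i$ and $P^{i+1/2}$ gives
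\[
|x_i-\gamma i|\le\frac43\cdot\frac1{2\sqrt K}+\frac\gamma2\le K^{-1/2}.
\]
The sums $t_z=\sum_{i<z}x_i$ vanish at $z=\pm(L+\frac12)$ and satisfy $|t_z|\le\gamma L^2+L/\sqrt K\le1$.

For $\sigma=\pm1$, let $U=(i,z)$ with $z=i\pm\frac12$ have probabilities
\[
p\big(U=(i,i\pm\tfrac12)\big)=\frac{1\pm\sigma t_{i\pm1/2}}{2(2L+1)}.
\]
The law of $z$ does not depend on $\sigma$, while $i$ has probability $(2+\sigma x_i)/\{2(2L+1)\}$. Given $U$, let $W\sim P^z$ and
\[
p(A=a\mid U,W=w)=\frac{\nu_i(w)}{(2+\sigma x_i)P^z(w)}\le\frac89,\qquad Y^{(a)}=I(i>0),\qquad Y^{(1-a)}=0 .
\]
Then $\pi_a=1/(2+\sigma x_i)\ge2/5$, and $W\sim\nu_i$ given $A=a$ and $U$. So $q_j=2+\sigma(W_j-\frac12)$ is a treatment bridge, and both laws lie in $\Mod_q^{\rm v}$. Neither the law of $W$ nor $p(A=a,i,w)=\nu_i(w)/\{2(2L+1)\}$ depends on $\sigma$, so the observed laws agree. The two values of $\theta$ differ by
\[
\frac1{2L+1}\sum_{i=1}^Lx_i\ge\frac{\gamma L}4-\frac1{2\sqrt K}\gtrsim K^{-1/4}.\qedhere
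\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
Let $\tau=\sqrt{2/(\pi K)}$ and $c=c_\eta$. We show that $\Delta(\Mod_h^{\rm v})/\sqrt\tau\to c$.

\emph{Upper bound.} Take two laws with the same observed law, and define $h,h',F,\xi$ as in the upper bound of Theorem \ref{thm:rates}. Now $\theta-\theta'=\E[F]$. Let $V=F/\sqrt\tau$. All error terms below are uniform over such pairs of laws.

Under $\E_a$, the variable $\xi$ is a sum of independent centered terms bounded by $2/K$, with total variance at most $1/K$. Lindeberg's theorem along subsequences, with uniform integrability, gives $\E_a|\xi|\le(1+o(1))\tau$. Hence
\[
|\E_a[(Y-h)\xi]|\le|\E_a[(Y-\tfrac12)\xi]|+|\E_a[(h-\bar h)\xi]|\le(\tfrac12+o(1))\tau .
\]
Let $\chi$ be non-decreasing, with bounded first and second derivatives. Expanding $\chi$ and $\chi'$ around $\bar V$, and using $\E_a[Y-h]=0$ and $\E_a\xi^2/\tau=O(\tau)$, we get
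\[
|\E_a[(Y-h)\chi(V)]|\le\tfrac12\sqrt\tau\,\{\E_a\chi'(V)+o(1)\}.
\]
Average this given $A=a$, and do the same for $h'$ under the second law. Since $\sqrt\tau\,V=(Y-h')-(Y-h)$,
\begin{equation}
\label{eq:stein}
\E[V\chi(V)-\chi'(V)\mid A=a]\le o(1).
\end{equation}

Let $H$ be convex, with bounded derivatives of orders one to three. Stein's equation $x\chi(x)-\chi'(x)=H(x)-\E H(Z)$ has the solution
\[
\chi(x)=\int_0^\infty e^{-t}\,\E H'\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z\big)\,dt
\]
\citep[see][]{chen2011}, which meets the conditions above. So \eqref{eq:stein} gives $\E[H(V)\mid A=a]\le\E H(Z)+o(1)$. By uniform approximation, this extends to the convex Lipschitz function $H(x)=(x-c)_+/\eta-(c-x)_+$, for which $\E H(Z)=0$. In $\Mod_h^{\rm v}$ we have $p(A=a\mid W,X)=\E[\pi_a\mid W,X]\in[\eta,1]$. Therefore
\[
\frac{\theta-\theta'}{\sqrt\tau}-c=\E\Big[\frac{D(V-c)}{p(A=a\mid W,X)}\Big]\le\E[DH(V)]\le o(1).
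\]

\emph{Lower bound.} We construct the coin of Lemma \ref{lem:pair} from median splits over short windows, and then correct it exactly. Fix $\alpha\in(0,1)$ and $L>0$. With $\phi$ and $\Phi$ the standard normal density and distribution function, define
\[
\Gamma(j,j')=\frac12\int\min\Big\{\sum_{l=1}^j\phi\big(x+\gamma(l-\tfrac12)\big),\ \sum_{l=1}^{j'}\phi\big(x-\gamma(l-\tfrac12)\big)\Big\}\,dx .
\]
As $j,j'\to\infty$, this increases to $\sum_{l\ge1}\Phi(-\gamma(l-\frac12))$, which is asymptotic to $1/(\gamma\sqrt{2\pi})$ as $\gamma\to0$. We can therefore fix $\gamma\le1/2$ and an integer $\Lambda$ such that
\begin{equation}
\label{eq:capacity}
\bar\Gamma:=\frac1\Lambda\sum_{j=1}^{\Lambda-1}\Gamma(j,\Lambda-j)>\frac{\alpha}{\gamma\sqrt{2\pi}} .
\end{equation}

Now let $K\to\infty$. Put $u_i=1/2+\gamma i/(2\sqrt K)$, $z_i=(2u_i-1)/\sqrt\tau$ and $Q_i=P_{u_i}$, for the integers $i$ with $|z_i|\le L$. Give $J$ the unnormalized weights $p_i=\exp\{-z_i^2/(2\alpha)\}$, which are bounded away from zero. Let $t_i=\sum_{l>i}p_l(u_l-\frac12)$. These sums are non-negative, vanish at both ends of the range, and have increments $o(1)$. A Riemann sum gives, uniformly in $i$,
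\begin{equation}
\label{eq:demand}
t_i=\frac1{\gamma\sqrt{2\pi}}\int_{z_i}^Lze^{-z^2/(2\alpha)}\,dz+o(1)\le\frac{\alpha\,p_i}{\gamma\sqrt{2\pi}}+o(1).
\end{equation}

Consider a window $I_k=\{k+1,\dots,k+\Lambda\}$ inside the range. For each $w$, choose a median of the weights $(Q_i(w))_{i\in I_k}$. Let $g_k(i,w)$ equal $-\frac12$ below it and $\frac12$ above it. At the median, choose the value in $[-\frac12,\frac12]$ that makes $\sum_{i\in I_k}Q_i(w)g_k(i,w)=0$. Set $g_k=0$ outside $I_k$. Then
\[
\Gamma_k(i):=\sum_{l>i}\sum_wQ_l(w)g_k(l,w)=\frac12\sum_w\min\Big\{\sum_{l\in I_k,\,l\le i}Q_l(w),\ \sum_{l\in I_k,\,l>i}Q_l(w)\Big\}.
\]
Along any sequence of windows, the central limit theorem shows that the ratios $Q_{k+1+l}/Q_{k+1}$, $0\le l<\Lambda$, converge jointly in law under $Q_{k+1}$ to $\exp(\gamma lZ-\gamma^2l^2/2)$. Their second moments are bounded. Hence $\Gamma_k(k+j)\to\Gamma(j,\Lambda-j)$ uniformly in $k$ for $1\le j<\Lambda$. For other $j$ it is zero.

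Give window $k$ the weight $\lambda_k=t_k/(\Lambda\bar\Gamma)$. The $t_i$ vary by $o(1)$ over a window and are $o(1)$ near the ends. So $r_i:=t_i-\sum_k\lambda_k\Gamma_k(i)=o(1)$ uniformly. By \eqref{eq:capacity} and \eqref{eq:demand}, there is a fixed $\kappa<1$ with $\sum_{k:\,i\in I_k}\lambda_k\le\kappa p_i+o(1)$. Let $\nu_i$ be the overlap of $Q_i$ and $Q_{i+1}$, which is at most twice either law by \eqref{eq:tv}. Define $g$ by
\[
p_iQ_i(w)g(i,w)=\sum_k\lambda_kQ_i(w)g_k(i,w)+r_{i-1}\nu_{i-1}(w)-r_i\nu_i(w),
\]
where the two boundary values of $r$ are zero. For large $K$, we have $|g|\le\kappa/2+o(1)\le1/2$. The right side sums to zero over $i$ for each $w$. Its sum over $w$ is $t_{i-1}-t_i=p_i(u_i-\frac12)$. Thus $p(S=1\mid J,W)=\frac12+g(J,W)$ defines the required coin.

Apply Lemma \ref{lem:pair} with $\pi_i=1/\omega(z_i)$, where $\omega(z)=1/\eta$ for $z>c$ and $\omega(z)=1$ otherwise. This gives
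\[
\frac{\theta-\theta'}{\sqrt\tau}=\frac{\sum_ip_i\,\omega(z_i)z_i}{\sum_ip_i\,\omega(z_i)} .
\]
Let $K\to\infty$, and then $L\to\infty$ and $\alpha\to1$. The ratio tends to $\E[Z\omega(Z)]/\E[\omega(Z)]$, which equals $c$ by the definition of $c_\eta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:med}]
The proof of Corollary \ref{cor:bridges} uses potential outcomes only through $\theta=\E[m]$. It therefore bounds $|\E[m_a-g_a^*]|$ with $M$ in place of $U$. Reweight the law by a function $\omega(X)$ with values in $[\eta,1/\eta]$. Conditional laws given $X$ are unchanged, so the hypotheses persist. Substituting $\omega v$ for $v$ in \eqref{eq:normal} shows that $g_a^*$ is also unchanged. Hence
\[
|\E[\omega(X)(m_a-g_a^*)]|\le3\sqrt{B/\eta}\,K^{-1/4}\,\E[\omega(X)]
\]
at both treatment levels. Take $\omega=1/p(A=0\mid X)$ and $\omega=p(1-a\mid X)/p(a\mid X)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
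By Assumption \ref{ass:indep}, a function $f=\langle v,b\rangle$ with fixed $v$ satisfies $\|f-\bar f\|\le\hn v/\sqrt K$. We apply Lemma \ref{lem:basic} with this bound, conditionally on the first $i-1$ observations.

Let $\kappa=T/n\le1/4$, $x_i^2=\E[D_iF_i^2]$ and $y_i^2=\E\hn{v_i}^2$. Put $C=1/\eta$ when $S_i=1$ and $C=1$ when $S_i=D_iY_i$. In both cases $\E[S_iF_i]\le\sqrt C(x_i+y_i/\sqrt K)$, by Lemma \ref{lem:basic}(ii) in the first case and directly in the second. Squaring \eqref{eq:sgd},
\[
y_{i+1}^2\le y_i^2+2\kappa\big(\E[S_iF_i]-x_i^2\big)+2\kappa^2(1+x_i^2)\le\Big(1+\frac\kappa K\Big)y_i^2+\frac\kappa2\,(5C-x_i^2).
\]
Since $n\kappa/K\le1/4$, iterating and then summing this inequality gives
\begin{equation}
\label{eq:iterates}
\max_{i\le n+1}y_i^2\le4CT,\qquad\frac1n\sum_{i=1}^nx_i^2\le7C .
\end{equation}

Let $H_i=\langle\beta,b^{(i)}\rangle$, so that $|H_i|\le R$. In case (a), set $\xi_i=H_i$ and $\rho_i=D_i(Y_i-H_i)$. In case (b), set $\xi_i=D_iY_iH_i$ and $\rho_i=1-D_iH_i$. In each case $\E[\rho_i\mid U_i,X_i]=0$ and $|\rho_i|\le2R$. The recursion balances the features by telescoping, a device familiar from online forecasting \citep{vovk2005}: $n^{-1}\sum_i(S_i-D_iF_i)b^{(i)}=v_{n+1}/T$. For either estimator, it follows that
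\[
\widehat\theta-\theta=\frac1n\sum_i(\xi_i-\theta)+\frac1n\sum_iF_i\rho_i-\frac{\langle\beta,v_{n+1}\rangle}T .
\]

By Lemma \ref{lem:basic}(ii) in case (a) and Lemma \ref{lem:basic}(i) in case (b), the first term has $L_2$ norm at most $R/\sqrt n+R/\sqrt{\eta K}$. By \eqref{eq:iterates}, the third has norm at most $2R/\sqrt{\eta T}\le4R\eta^{-1/2}(K^{-1/4}+n^{-1/2})$.

In the second term, the conditional mean of $F_i\rho_i$ given the past has norm at most $2Ry_i/\sqrt K\le2R\eta^{-1/2}K^{-1/4}$, by Lemma \ref{lem:basic}(i). What remains is a martingale average, with norm at most $n^{-1}(\sum_i\E[F_i^2\rho_i^2])^{1/2}$. In case (a), $|\rho_i|\le2RD_i$, so this is at most $2R\sqrt{7/(\eta n)}$. In case (b), Lemma \ref{lem:basic}(iii) and \eqref{eq:iterates} bound it by $2R(\sqrt7+2)/\sqrt{\eta n}$. Adding the bounds proves (a) and (b).

(c) The pairs constructed for Theorem \ref{thm:rates}(b) and (c) have $\hn\beta\le3$, identical observed laws, and values of $\theta$ separated by order $K^{-1/4}$. For a second pair, let $U$ be constant, let $A$ and the $W_j$ be independent fair coins, and let $Y$ be independently Bernoulli with mean $1/2$ or $1/2+1/(4\sqrt n)$. Both laws have constant bridges with $\hn\beta\le3$, and their $n$-fold products are within total variation $1/2$. Le Cam's two-point bound, applied to each pair, gives the claim for estimators. Under either law of a pair, a uniformly valid $95\%$ interval contains both values of $\theta$ with probability at least $0.9-1/2$. This gives the claim for intervals.
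\end{proof}

\end{document}
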